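# Caching Hierarchies without Feedback: A Tight One-Half Barrier

Claude

*Autonomous unpublished manuscript*

We study online caching in trees with $h$ levels of caches, where information flows only towards the server. We prove that no such policy guarantees more than a fraction $\frac12+\frac{2}{\sqrt h}$ of the best static hit ratio, even under i.i.d. requests. The bound is unconditional. It allows shared randomness, free prefetching and unlimited upstream messages, and it persists when each cache receives $\gamma(h)>0$ bits of feedback per catalog item. We match it with a policy of ratio $\frac12+\Omega(1/\sqrt h)$. For policies that use private randomness and ignore item names, as LRU does, the optimal ratio is exactly $\frac12+\frac1{2h}$. Both ratios are attained against oblivious adversaries, with $O(\sqrt T)$ approximate regret and $O(\sqrt T)$ expected cache updates over $T$ rounds.

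Additional Key Words and Phrases: Caching Network, Lower Bounds, Distributed Algorithms, Regret

## 1 INTRODUCTION

We study networks of caches in which a request travels towards a server until it meets a copy of the requested item. Li, Si Salem, Neglia and Ioannidis [14] gave a distributed policy for this setting, DistributedTGOnline, with $O(\sqrt T)$ $(1-1/e-\delta)$-regret for every $\delta>0$. It sends two control messages per request. One moves upstream and records the state of the caches on the path. The other brings this record back downstream.

Many familiar policies have nothing like the second message. In a hierarchy of LRU, LFU or FIFO caches, each cache reacts to the misses of the caches below it and learns nothing about those above. This remains true if the eviction rule is replaced by a learning algorithm, or if caches attach statistics to the requests they forward. We call such policies *feed-forward*. Particular ones are known to perform badly [9], but this leaves open whether a better one could retain the guarantee of [14].

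Our objective is to determine how far the communication of DistributedTGOnline can be reduced. We show that the downstream message cannot be removed, and we identify the guarantee that remains without it. Our contributions, for hierarchies with $h$ levels, are as follows.

- We construct hierarchies on which every feed-forward policy has linear $\alpha$-regret for all $\alpha>\frac12+\frac2{\sqrt h}$. The requests are i.i.d., and no complexity assumption is needed.
- We show that this bound survives $\gamma|\mathcal C|$ bits of arbitrary feedback per cache, where $\mathcal C$ is the catalog and $\gamma>0$ depends only on $h$. With $|\mathcal C|$ bits and unlimited computation, ratio 1 is achievable.
- We give a feed-forward policy that uses shared randomness and has ratio $\frac12+\frac{1}{108\lceil\sqrt h\rceil}$. The optimal feed-forward ratio is therefore $\frac12+\Theta(1/\sqrt h)$.
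- For feed-forward policies that use private randomness and treat item names symmetrically, we show that the optimal ratio is exactly $\frac{h+1}{2h}$. This is below $1-1/e$ as soon as $h\ge4$.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 present the lower bounds and the algorithms. Section 6 gives extensions and Section 7 concludes. Proofs are in the appendices.

## 2 RELATED WORK

Our network model is due to Ioannidis and Yeh [9], and its adversarial version to Li et al. [14]. Si Salem et al. [19] later reduced a class of online submodular problems to online convex optimization, obtaining ratio $1-(1-1/h)^h$ when paths contain at most $h$ caches. In both [14] and [19], a cache's decisions depend on the state of upstream caches. The regret lower bounds of Paschos et al. [16] and Bhattacharjee et al. [2] are of order $\sqrt T$, so they do not restrict the achievable ratio. The linear lower bound of [14, Lemma 4.3] concerns one policy.

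For hierarchies, Borst et al. [3] and Jošilo et al. [11] analyze specific greedy and local placement rules. Distributed submodular maximization with limited information [7, 8] considers agents that observe the choices of their predecessors, or a few elements forwarded by them. In our model, a cache may know everything that has happened below it.

The closest lower bounds come from online allocation, with arrival time playing the role of level. Our simpler instance is a tree version of the triangular instance of Karp, Vazirani and Vazirani [13], which gives $1-1/e$ for online matching. Feng and Niazadeh [6] obtain the ratio $1-(1-1/h)^h$ for fractional allocation in $h$ stages. Kapralov, Post and Vondrák [12] reach $1/2$ for online welfare maximization by combining the triangular instance with the hardness of maximum coverage. Their bound applies to polynomial-time algorithms and assumes $\mathrm{NP}\neq\mathrm{RP}$. The counting in our Lemma C.1 follows theirs. We replace computational hardness by a random demand on a tree, which makes the bound unconditional and yields the correct order in $h$.

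To handle feedback, we use the dependency-breaking variables of parallel repetition [18], in the form developed for connected multiplayer games by Dinur et al. [5]. We combine them with conditioning on a few random coordinates, as in [17].

Our algorithms use follow-the-perturbed-leader with a perturbation drawn only once, as in [15], analyzed through a smoothed potential [1]. The reward function in Section 5.3 follows the approach of Devanur and Jain [4] to concave returns.

## 3 MODEL

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Entropy $H$ and mutual information $I$ are measured in bits. Distances between distributions are in total variation.

### 3.2 Caching Hierarchy

A *hierarchy of height $h$* is a rooted tree of caches with levels in $[h]$. The root has level $h$, and the children of a level-$j$ cache have level $j-1$. A server above the root stores the whole catalog $\mathcal C$. Cache $v$ has capacity $c_v\le|\mathcal C|$, and $N=\sum_v c_v$. The edge above $v$ has cost $w_v\geq 0$. We write $\bar w_v$ for the total cost from $v$ to the server, and $\bar L=\max_v\bar w_v$.

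An allocation $A$ gives each cache a set $A_v\subseteq\mathcal C$ with $|A_v|\le c_v$. A request $r$ for item $i$ is issued at some cache and follows the path $v_{j_0},\dots,v_h$ to the root, where caches are indexed by level. Its caching gain is
$$f_r(A)=\sum_{k=j_0}^h w_{v_k}\,\mathbb 1\big(i\in A_{v_{j_0}}\cup\dots\cup A_{v_k}\big).$$
Under *hit costs*, the edge to the server costs 1 and all others cost 0. The gain is then the indicator of a hit.

### 3.3 Online Problem

In round $t\in[T]$, a policy chooses an allocation $A^t$, after which at most $\bar R$ requests arrive. Let $f^t$ be their total gain. The adversary is oblivious: it fixes the request sequence in advance. The $\alpha$-regret on a sequence is
$$R_T=\alpha\max_A\sum_{t=1}^Tf^t(A)-\mathbb E\sum_{t=1}^Tf^t(A^t).$$
The *optimal ratio* of a class of policies at height $h$ is the supremum of the $\alpha\le 1$ for which, on every hierarchy of height $h$, the class achieves worst-case $\alpha$-regret $o(T)$. Policies may know the hierarchy and $T$.

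### 3.4 Feedback

**Definition 3.1.** A policy *uses $b$ bits of feedback* if each $A_v^t$ is a function of:

1. the policy's random bits $\omega$, which all caches share;
2. the requests issued in the subtree of $v$ before round $t$, with their times and origins;
3. a string $M_v^t\in\{0,1\}^b$, which may be any function of $\omega$ and of all requests before round $t$.

The policy is *feed-forward* if $b=0$.

The definition places no limit on computation, prefetching or upstream communication. It covers every protocol in which each link has at most $2^b$ possible downstream control transcripts. It also permits a new string in every round, provided that old strings are not retained. A policy that reads from responses where they were served, such as GreedyPathReplication [9], is not feed-forward.

**Definition 3.2.** A feed-forward policy is *neutral* if:

1. caches have independent random bits, and $A_v^t$ uses only those in the subtree of $v$;
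2. applying a permutation of $\mathcal C$ to the requests applies the same permutation to the law of each $A_v^t$.

Path replication with LRU, FIFO, random replacement, or LFU with ties broken by recency is neutral when started from empty caches. Dividing the catalog among the levels by a hash function is not neutral.

## 4 LOWER BOUNDS

Both constructions use a complete $D$-ary tree, hit costs and $\bar R=1$. For a leaf $v_1$, we write $v_1,\dots,v_h$ for its path to the root.

### 4.1 Neutral Policies

Give every cache capacity 1, and create one item $i_v$ for each cache $v$. In each round, choose a leaf $v_1$ and a level $\tau\in[h]$ uniformly, and let $v_1$ request $i_{v_\tau}$. Storing $i_v$ at $v$ serves every request.

**Theorem 4.1.** *On this instance, the hit probability of every neutral policy in every round is at most*
$$\frac{h+1}{2h}+\frac1D+\sqrt{\frac{h\log_2(h+1)}{D}}.$$

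The proof is in Appendix B. A level-$j$ cache cannot distinguish its own item from the $h-j$ items of its ancestors. Moreover, a cache with many children can coordinate with very few of them.

The argument relies on neutrality. A shared hash function would let different levels prefer different items without communicating.

### 4.2 General Policies

Our main result covers all such forms of coordination.

**Theorem 4.2.** *For every $h\ge17$ there are $D\in\mathbb N$ and $\gamma>0$ such that the following holds for all sufficiently large $m$. Consider the complete $D$-ary hierarchy of height $h$ with hit costs, catalog size $mh^{h+2}$, and capacity $c_j=mh^{j-1}$ at level $j$. There is a distribution over i.i.d. request processes such that, for every $T$ and every policy using at most $\gamma|\mathcal C|$ bits of feedback,*
$$\mathbb E\max_A\sum_{t=1}^T f^t(A)\ge\Big(1-\frac1{\sqrt m}\Big)T,\qquad \mathbb E\sum_{t=1}^T f^t(A^t)\le\Big(\frac12+\frac2{\sqrt h}-\frac1{\sqrt m}\Big)T.$$
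*Hence, for every $\alpha\in[0,1]$, some request sequence forces $R_T\ge(\alpha-\frac12-\frac2{\sqrt h})T$.*

The proof is in Appendix C. In the construction, an item present at a cache is either *hot* there or $h$ times less popular. On the path of a typical request, the highest level $\tau$ at which the item is hot is uniform. The item is also hot at a random fraction $1/\sqrt h$ of the levels below $\tau$.

The capacities are just large enough to store each item at level $\tau$. However, the demand below a cache has the same law whether or not a hot item is hot again further up, so the cache cannot tell if it is at level $\tau$. Hashing helps little, because an item is rarely hot at a level chosen in advance.

For $h\ge230$, the bound is below $1-1/e$. No feed-forward policy therefore has the guarantee of DistributedTGOnline, even on trees.

## 5 MATCHING ONLINE ALGORITHMS

### 5.1 Selector

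Both algorithms run the same selector at each cache $v$. The cache draws i.i.d. $\mathrm{Exp}(1)$ *clocks* $(E_{v,i})_{i\in\mathcal C}$ once, and initializes weights $W_{v,i}=1$. In each round it stores the $c_v$ items with the smallest values of $E_{v,i}/W_{v,i}$.

Let $x_{v,i}$ be the probability that $i$ would be selected under the current weights and fresh clocks. It is a function of the weights alone. For $c_v=1$, it is the Hedge distribution used in [14].

A request for $i$ gives item $i$ a reward $\bar w_{v_j}y_j$ at each cache $v_j$ on its path, where $y_j\in[0,1]$ is specified below. We abbreviate $x_j=x_{v_j,i}$. At the end of round $t$, each $W_{v,i}$ is multiplied by $\exp(\eta\ell^t_{v,i})$, where $\ell^t_{v,i}$ is the total reward in that round and
$$\eta=\frac{\lambda}{\bar R\bar L},\qquad\lambda=\sqrt{\frac{N\ln|\mathcal C|}{T}}.$$

We say that a policy *attains* $\alpha$ if, on every request sequence with $T\ge N\ln|\mathcal C|$:

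- its $\alpha$-regret is at most $3\bar R\bar L\sqrt{NT\ln|\mathcal C|}$;
- it makes at most $2\sqrt{NT\ln|\mathcal C|}$ expected insertions after the initial fill.

### 5.2 A Neutral Policy

Let clocks be independent across caches. Define
$$a_j=\frac{h-j+2}{2(h-j+1)},\qquad\psi_j(x)=\frac{(a_j-x)_+}{1-x},\qquad\psi_j(1)=0.$$
Set $y_j=\psi_j(x_j)$ if the request reaches $v_j$, and $y_j=0$ if it is served below $v_j$.

**Theorem 5.1.** *This policy is neutral, sends no control messages, and attains $\frac{h+1}{2h}$ on every hierarchy of height $h$.*

The proof is in Appendix E.

### 5.3 A Policy with Shared Randomness

Let $h\ge2$ and $s=\lceil\sqrt h\rceil$, and define $\theta$ by $1-e^{-\theta}=1/s$. The caches share independent, uniformly random $s$-element sets $F_i\subseteq[s^2]$, one for each item.

Given these sets, all clocks are independent. At level $j$, the clock of item $i$ is an $\mathrm{Exp}(1)$ variable conditioned to be at most $\theta$ if $j\in F_i$, and to exceed $\theta$ otherwise. The clocks of any single cache remain i.i.d. $\mathrm{Exp}(1)$.

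For each request, an upstream message carries $S_j=\sum_{k=j_0}^jx_k$ to the root, continuing past a hit. Set $y_j=g(S_j)$, where
$$g(S)=\frac z2+\frac1{9s}\Big(-\frac z2+\frac{4z^2}3-\frac{3z^3}4\Big),\qquad z=e^{-S}.$$

**Theorem 5.2.** *This policy is feed-forward and attains $\frac12+\frac1{108\lceil\sqrt h\rceil}$ on every hierarchy of height $h\ge2$.*

The proof is in Appendix F. If an item's storage probability is concentrated on a few levels, independent choices already create few duplicates. If it is spread over many levels, the fixed size of $F_i$ makes duplicates less likely. These effects balance at $\sqrt h$ levels.

The four theorems give the following characterization. Its last inequality is trivial for $h\le16$.

**Corollary 5.3.** *At height $h\ge2$, the optimal ratio of neutral policies is $\frac12+\frac1{2h}$. The optimal ratio $\alpha_h$ of feed-forward policies satisfies*
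$$\frac12+\frac1{108\lceil\sqrt h\rceil}\le\alpha_h\le\frac12+\frac2{\sqrt h}.$$

## 6 EXTENSIONS

**Amount of Feedback.** A string of $|\mathcal C|$ bits can specify $A_v^t$. With $b=|\mathcal C|$, Definition 3.1 therefore admits Hedge over all allocations, which takes exponential time and has $O(\sqrt T)$ 1-regret. For fixed $h$, the feedback bound of Theorem 4.2 is thus tight up to the constant $\gamma$.

**Update Costs.** Our lower bounds hold when updates are free. Our algorithms make $O(\sqrt T)$ expected insertions. Corollary 5.3 is consequently unchanged for the extended regret of [14], which charges for insertions.

**Path Replication.** Li et al. ask what guarantees are possible when caches insert only items carried by passing responses. For $\bar R=1$, the policy of Theorem 5.1 has this property after its initial fill: only the requested item can enter a cache, and only at a cache where it has just missed. In this setting, $\frac{h+1}{2h}$ is the exact ratio of neutral path replication on hierarchies.

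## 7 CONCLUSION

Without downstream information, the best guarantee for a caching hierarchy tends to one half as its height grows. Shared randomness changes the rate of convergence from the $1/h$ of neutral policies to $1/\sqrt h$, but it does not change the limit.

The instances of Theorem 4.2 are large, and our proof gives no explicit values for $D$ and $\gamma$. It would be interesting to find small instances, the constant in the $1/\sqrt h$ term, and the full trade-off between feedback and ratio.

## REFERENCES

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online linear optimization via smoothing. In *COLT*.

[2] R. Bhattacharjee, S. Banerjee, and A. Sinha. 2020. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.* 4, 2.

[3] S. Borst, V. Gupta, and A. Walid. 2010. Distributed caching algorithms for content distribution networks. In *INFOCOM*.

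[4] N. Devanur and K. Jain. 2012. Online matching with concave returns. In *STOC*.

[5] I. Dinur, P. Harsha, R. Venkat, and H. Yuen. 2017. Multiplayer parallel repetition for expanding games. In *ITCS*. arXiv:1610.08349.

[6] Y. Feng and R. Niazadeh. 2021. Batching and optimal multi-stage bipartite allocations. In *ITCS*.

[7] B. Gharesifard and S. L. Smith. 2017. Distributed submodular maximization with limited information. arXiv:1706.04082.

[8] D. Grimsman, M. Kirchner, J. Hespanha, and J. Marden. 2020. The impact of message passing in agent-based submodular maximization. arXiv:2004.03050.

[9] S. Ioannidis and E. Yeh. 2016. Adaptive caching networks with optimality guarantees. In *SIGMETRICS*.

[10] K. Joag-Dev and F. Proschan. 1983. Negative association of random variables with applications. *Ann. Statist.* 11, 1.

[11] S. Jošilo, V. Pacifici, and G. Dán. 2017. Distributed algorithms for content placement in hierarchical cache networks. *Computer Networks* 125.

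[12] M. Kapralov, I. Post, and J. Vondrák. 2013. Online submodular welfare maximization: Greedy is optimal. In *SODA*. arXiv:1204.1025.

[13] R. Karp, U. Vazirani, and V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

[14] Y. Li, T. Si Salem, G. Neglia, and S. Ioannidis. 2021. Online caching networks with adversarial guarantees. *Proc. ACM Meas. Anal. Comput. Syst.* 5, 3, Article 35.

[15] S. Mukhopadhyay and A. Sinha. 2021. Online caching with optimal switching regret. In *ISIT*.

[16] G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. 2019. Learning to cache with no regrets. In *INFOCOM*.

[17] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[18] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 3.

[19] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, and S. Ioannidis. 2024. Online submodular maximization via online convex optimization. In *AAAI*. arXiv:2309.04339.

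## A A DECOUPLING LEMMA

Both lower bounds use the fact that the decisions along a typical path are only weakly dependent, given the demand at each cache.

**Lemma A.1.** *Let each node $v$ of the complete $D$-ary tree of height $h$ carry random variables $\sigma_v,Y_v,M_v,Z_v$ such that:*

1. *$Y_v$ determines $\sigma_v$ and the variables $Y_u$ of all descendants $u$;*
2. *given $\sigma_v$, the variable $Y_v$ is independent of the collection of $\sigma_u$ over proper ancestors $u$, and the variables $Y_u$ of the children of $v$ are mutually independent;*
3. *$Z_v$ is a function of $(Y_v,M_v)$, with $H(M_v)\le b$ and $H(Z_v)\le\Lambda$.*

*For a leaf $v_1$, write $Z_j=Z_{v_j}$, and likewise for the other variables. Define*
$$\Delta(v_1)=\sum_{j=1}^hH(Z_j\mid\sigma_j)-H(Z_1,\dots,Z_h\mid\sigma_1,\dots,\sigma_h).$$
*Then $\Delta\geq0$, and its average over the leaves is at most $h^2b+h\Lambda/D$.*

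Proof. By the chain rule,
$$\Delta(v_1)=\sum_j\Big[I(Z_j;\sigma_{>j}\mid\sigma_j)+I(Z_j;\sigma_{<j},Z_{<j}\mid\sigma_{\ge j})\Big].$$
The first term is at most $I(Y_j,M_j;\sigma_{>j}\mid\sigma_j)\le b$. The second vanishes for $j=1$. For $j\ge2$, the pair $(\sigma_{<j},Z_{<j})$ is a function of $(Y_{j-1},M_{<j})$, so the second term is at most $I(Z_j;Y_{j-1}\mid\sigma_{\ge j})+(j-1)b$.

Fix $v_j$. The variables $Y_u$ of its children are independent given $\sigma_{\ge j}$. Hence
$$\sum_{u\text{ child of }v_j}I(Z_j;Y_u\mid\sigma_{\ge j})\le H(Z_j)\le\Lambda.$$
For a uniform leaf, $v_{j-1}$ is a uniform child of $v_j$. Averaging and summing over $j$ gives the bound. □

## B PROOF OF THEOREM 4.1

Proof. Fix a round $t$, and condition on which leaf was chosen in each earlier round. Let $Y_v$ consist of the random bits and the past requests in the subtree of $v$. Let $Z_v$ be the item stored at $v$ if it belongs to $v$ or to an ancestor, and a blank symbol otherwise.

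Lemma A.1 applies with constant $\sigma_v$, $b=0$ and $\Lambda=\log_2(h+1)$. Here $\Delta(v_1)$ is the relative entropy between the law of $(Z_1,\dots,Z_h)$ and the product of its marginals. By Pinsker's and Jensen's inequalities, the distance between these two laws, averaged over the leaves, is at most $\sqrt{h\Lambda/D}$.

The law of the requests below $v_j$ is invariant under permutations of $i_{v_j},\dots,i_{v_h}$. By neutrality, $v_j$ stores each of these items with probability at most $1/(h-j+1)$. Under the product law, a request for $i_{v_\tau}$ is therefore served at some level $j\le\tau$ with probability at most
$$1-\prod_{j=1}^\tau\Big(1-\frac1{h-j+1}\Big)=\frac\tau h.$$
The average over $\tau$ is $\frac{h+1}{2h}$.

A hit at a level $j>\tau$ requires $v_j$ to store the item of a proper descendant. Such an item accounts for at most a fraction $1/(hD)$ of the demand in the subtree of $v_j$. Summing over levels, these hits add at most $1/D$. □

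## C PROOF OF THEOREM 4.2

Let $n=|\mathcal C|=mh^{h+2}$ and $\epsilon=1/\sqrt h$. We construct the demand, bound the hit ratio for a simple class of single-item strategies, and then reduce general policies to this class.

### C.1 Demand

Define a *reference chain* on $\{\mathsf{pre},\mathsf{hot},\mathsf{post}\}$. It starts in $\mathsf{pre}$ at level $h+1$ and moves down. Its transition probabilities $p_j(x,y)$ from level $j+1$ to level $j\ge2$ are as follows:

- from $\mathsf{pre}$, it moves to $\mathsf{hot}$ with probability $1/j$, and otherwise stays in $\mathsf{pre}$;
- from $\mathsf{hot}$ or $\mathsf{post}$, it moves to $\mathsf{hot}$ with probability $\epsilon$, and otherwise to $\mathsf{post}$.

At level 1 it always moves to $\mathsf{hot}$. The highest hot level $\tau$ is uniform on $[h]$. Given $\tau$, the levels $2\le j<\tau$ are hot independently with probability $\epsilon$.

Set
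$$\pi_j(\mathsf{hot})=h^{1-j},\qquad\pi_j(\mathsf{pre})=\pi_j(\mathsf{post})=h^{-j},\qquad\pi=\pi_{h+1}(\mathsf{pre}).$$
We label every item at every cache, from the root down, using independent transitions for all items and children. All items have label $\mathsf{pre}$ at the server. If an item has label $x$ at the parent of a level-$j$ cache, it receives label $y$ with probability
$$p_j(x,y)\,\frac{\pi_{j+1}(x)}{\pi_j(y)}.$$
With the remaining probability it receives the absorbing label $\bot$, meaning absent. The fraction above is at most 1, and is less than 1 for $y=\mathsf{hot}$. The remaining probability is therefore positive. Let $\sigma_v$ be the vector of labels at $v$.

Let $\mu$ be the law of one item's labels $X=(X_1,\dots,X_h)$ along a path, and let $\Omega$ be its support. The fractions telescope, so
$$\Pr(X_1=\mathsf{hot}\mid X_j=x)=\pi_j(x)\ \ (x\neq\bot),\qquad\Pr(X_1=\mathsf{hot})=\pi. \tag{1}$$
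For the same reason, $X$ follows the reference chain when conditioned on $X_1=\mathsf{hot}$.

The labels are drawn once. In each round, a uniform leaf $v_1$ requests a uniform item from its set $\mathcal C_{v_1}$ of hot items. If this set is empty, there is no request.

The size of $\mathcal C_{v_1}$ is binomial with mean $n\pi=mh$. Thus $\zeta=\big|1-|\mathcal C_{v_1}|/(mh)\big|$ satisfies $\mathbb E\zeta\le(mh)^{-1/2}$. For every subset $B$ of a nonempty $\mathcal C_{v_1}$,
$$\frac{|B|}{|\mathcal C_{v_1}|}\le\frac{|B|}{mh}+\zeta. \tag{2}$$

### C.2 A Static Allocation

An item *turns hot* at $v$ if it is $\mathsf{hot}$ at $v$ and $\mathsf{pre}$ at the parent of $v$. Each item of $\mathcal C_{v_1}$ turns hot at exactly one cache on the path. Let every cache store the items that turn hot there, in order of index, until it is full.

By (1), an item turns hot at a given level-$j$ cache with probability $\frac1h\cdot\pi/\pi_j(\mathsf{hot})=c_j/n$. The number of such items is binomial with mean $c_j$, so at most $\sqrt{c_j}$ of them are left out in expectation. Each is hot at a given leaf below with probability $h^{1-j}$.

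The expected number of items of $\mathcal C_{v_1}$ left out is thus at most $\sum_j\sqrt{c_j}\,h^{1-j}\le2\sqrt m$. By (2), and since $\zeta=1$ when $\mathcal C_{v_1}$ is empty, the expected gain per round is at least
$$1-\frac2{h\sqrt m}-\frac1{\sqrt{mh}}\ge1-\frac1{\sqrt m}.$$
This proves the first inequality of the theorem.

### C.3 Local Strategies

A law of $(X,Z)$ on $\Omega\times\{0,1\}^h$ is *local* if $X\sim\mu$ and $Z_j=\phi_j(X_j)$, where $(\phi_1,\dots,\phi_h)$ is a random tuple of functions independent of $X$. The functions may be correlated with one another. Local laws form a polytope $\mathcal L$.

We interpret $Z_j=1$ as storing the item at level $j$. The capacity constraints become
$$\Pr(Z_j=1)\le c_j/n=\pi h^{j-2},\qquad j\in[h]. \tag{3}$$

**Lemma C.1.** *Every local law satisfying (3) has*
$$\Pr\big(X_1=\mathsf{hot},\ \max_jZ_j=1\big)\le\pi\beta,\qquad\text{where }\beta=\frac12+\frac3{2\sqrt h}+\frac2h.$$

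Proof. Write $\Pr^*$ for probability conditioned on $X_1=\mathsf{hot}$. Locality and (1) give
$${\Pr}^*(Z_j=1,X_j=x)=\Pr(Z_j=1,X_j=x)\,\pi_j(x)/\pi.$$
By (3),
$${\Pr}^*(Z_j=1,X_j=\mathsf{hot})\le\frac1h,\qquad{\Pr}^*(Z_j=1,X_j\ne\mathsf{hot})\le\frac1{h^2}. \tag{4}$$
Hits at level 1, or at levels that are not hot, therefore contribute at most $2/h$.

For $j\ge2$, let $q_j=\phi_j(\mathsf{hot})\in\{0,1\}$. We have
$${\Pr}^*(X_j=\mathsf{hot})=\frac{1+\epsilon(h-j)}h\ge\frac{\epsilon(h-j+1)}h,$$
so (4) gives $\mathbb Eq_j\le1/(\epsilon(h-j+1))$. Hence $K_k=\sum_{2\le j<k}q_j$ satisfies
$$\mathbb EK_k\le\frac1\epsilon\ln\frac h{h-k+1}.$$

Let $\mathcal E$ be the event that some level $2\le j<\tau$ is hot and has $q_j=1$. Jensen's inequality and $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$ give
$${\Pr}^*(\mathcal E^c\mid\tau=k)=\mathbb E(1-\epsilon)^{K_k}\ge\Big(\frac{h-k+1}h\Big)^{1/(1-\epsilon)}.$$
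The average of the right side over $k\in[h]$ is at least $\int_0^1y^{1/(1-\epsilon)}dy=\frac{1-\epsilon}{2-\epsilon}$. Thus $\Pr^*(\mathcal E)\le\frac1{2-\epsilon}\le\frac{1+\epsilon}2$.

The only remaining way to obtain a hit is that $\mathcal E$ fails, $\tau\ge2$ and $q_\tau=1$. This has probability
$$\frac1h\,\mathbb E\sum_{k=2}^hq_k(1-\epsilon)^{K_k}\le\frac1h\sum_{r\ge0}(1-\epsilon)^r=\frac1{\epsilon h}.$$
The three contributions sum to $\beta$. □

### C.4 Reduction to Local Strategies

Call two points of $\Omega$ *adjacent* if they differ in one coordinate.

**Lemma C.2.** *The set $\Omega$ is connected, and so is each nonempty set $\{x\in\Omega:x_j=a\}$.*

Proof. Read from level $h$ downwards, the points of $\Omega$ are exactly the initial segments of reference trajectories, padded with $\bot$. Repeatedly replacing the lowest entry other than $\bot$ by $\bot$ leads to $(\bot,\dots,\bot)$. This proves the claim for $\Omega$ and for $a=\bot$.

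For other $a$, first erase the entries below level $j$ in the same way. If $a=\mathsf{pre}$, the result is unique. If $a\in\{\mathsf{hot},\mathsf{post}\}$, overwrite $x_{j+1},x_{j+2},\dots,x_h$ by $\mathsf{hot}$, in that order. Every step stays in $\Omega$, and the final point is again unique. □

**Lemma C.3.** *For every $\delta>0$ there is $\nu>0$, independent of $n$, with the following property. Let $X(1),\dots,X(n)$ be i.i.d. with law $\mu$, and let $Z(1),\dots,Z(n)\in\{0,1\}^h$ be jointly distributed with them. Write $\mathbf X_j=(X_j(i))_{i}$ and $\mathbf Z_j=(Z_j(i))_{i}$. If*
$$\sum_jH(\mathbf Z_j\mid\mathbf X_j)-H(\mathbf Z\mid\mathbf X)\le\nu n,$$
*then, for an independent uniform $\iota\in[n]$, the law of $(X(\iota),Z(\iota))$ is within distance $\delta$ of $\mathcal L$.*

Proof. Put $V_j=(X_j,Z_j)$. The conditional total correlation across levels is
$$\mathrm{TC}(V\mid\xi)=\sum_jH(V_j\mid\xi)-H(V\mid\xi).$$
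It is nonnegative, and vanishes exactly when $V_1,\dots,V_h$ are independent given $\xi$. We write $X_{-k}$ for $X$ without coordinate $k$.

*Step 1: a test for locality.* For a law $\rho$ on $\Omega\times\{0,1\}^h$, define
$$d(\rho)=\sum_{k=1}^h\Big[\mathrm{TC}_\rho(V\mid X_{-k})+\mathbb E_\rho\log_2\frac{\rho(X_k\mid X_{-k})}{\mu(X_k\mid X_{-k})}\Big].$$
All terms are nonnegative. They are continuous in $\rho$, because $\mu>0$ on $\Omega$.

Suppose $d(\rho)=0$. The vanishing of the second terms shows that $\rho(X=x)/\mu(x)$ agrees on adjacent points. By Lemma C.2, $X\sim\mu$.

The vanishing of the first terms shows that the $Z_j$ are independent given $X$. It also shows that the law of $Z_j$ given $X=x$ does not change when a single coordinate $k\ne j$ of $x$ changes. By Lemma C.2, this law depends only on $x_j$. Drawing each $\phi_j(a)$ independently from the corresponding law proves that $\rho\in\mathcal L$.

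By compactness, there is therefore $\kappa>0$ such that every $\rho$ satisfies
$$\mathrm{dist}(\rho,\mathcal L)\le\delta/2+d(\rho)/\kappa. \tag{5}$$

*Step 2: conditioning.* Choose independent uniform levels $J(i)\in[h]$, and reveal $B(i)=(J(i),X_{-J(i)}(i))$. Each item then has one hidden coordinate, so $\mathbf X_1,\dots,\mathbf X_h$ are independent given $\mathbf B$. Consequently,
$$\mathrm{TC}(\mathbf V\mid\mathbf B)=\sum_jH(\mathbf Z_j\mid\mathbf X_j,\mathbf B)-H(\mathbf Z\mid\mathbf X)\le\nu n.$$
Take any ordering $i_1,\dots,i_n$ of the items. Expanding each entropy by the chain rule, and using that conditioning reduces entropy, gives
$$\sum_{r=0}^{n-1}\mathrm{TC}\big(V(i_{r+1})\mid\mathbf B,V(i_1),\dots,V(i_r)\big)\le\nu n.$$

Assume $\nu<1$, and average over a uniform ordering. Some $r<\sqrt\nu\,n$ has an average term of at most $\sqrt\nu$. Fix this $r$, and set
$$P=\{i_1,\dots,i_r\},\qquad\iota=i_{r+1},\qquad\xi=\big(P,\iota,V(P),(B(i))_{i\ne\iota}\big).$$
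Then $\mathrm{TC}(V(\iota)\mid\xi,B(\iota))\le\sqrt\nu$.

Given $\mathbf B$ and $P$, the variables $X(i)$ with $i\notin P$ are independent, and $V(P)$ has entropy at most $3hr$. Therefore
$$I\big(X(\iota);\xi\mid B(\iota)\big)=I\big(X(\iota);V(P)\mid\mathbf B,P,\iota\big)\le\frac{3hr}{n-r}\le\frac{3h\sqrt\nu}{1-\sqrt\nu}.$$

*Step 3: averaging.* Let $\rho_\xi$ be the law of $V(\iota)$ given $\xi$. The level $J(\iota)$ is uniform and independent of $(\xi,V(\iota))$. Hence
$$\mathbb E\,d(\rho_\xi)=h\Big[\mathrm{TC}\big(V(\iota)\mid\xi,B(\iota)\big)+I\big(X(\iota);\xi\mid B(\iota)\big)\Big].$$
For small enough $\nu$, this is at most $\kappa\delta/2$. The law of $V(\iota)$ is $\mathbb E\rho_\xi$, so (5) and the convexity of $\mathcal L$ complete the proof. □

### C.5 Completing the Proof

Since $h\ge17$, we can choose $\beta'$ with $\beta<\beta'<\frac12+\frac2{\sqrt h}$. By Lemma C.1 and compactness, there is $\delta>0$ such that every law that satisfies (3) and lies within $2\delta$ of $\mathcal L$ has
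$$\Pr\big(X_1=\mathsf{hot},\ \max_jZ_j=1\big)\le\pi\beta'. \tag{6}$$
Take $\nu$ from Lemma C.3, and choose $\gamma>0$ and $D$ with $h^2\gamma+h/D\le\delta\nu$. These choices depend only on $h$.

Fix a policy and a round $t$. Generate each request by choosing a leaf and an independent uniform number that selects one of its hot items. Condition on $\omega$ and on these choices for all rounds before $t$. They are independent of the labels. After conditioning, the past requests in a subtree are a function of the labels in that subtree.

Apply Lemma A.1 with $Y_v$ the labels in the subtree of $v$, $M_v=M_v^t$, and $Z_v$ the indicator vector of $A^t_v$. Here $b\le\gamma n$ and $\Lambda=n$, so the average of $\Delta(v_1)$ is at most $\delta\nu n$. By Markov's inequality, Lemma C.3 applies on the paths of all but a fraction $\delta$ of the leaves.

For a uniform leaf and a uniform item, the law of the labels and storage indicators along the path is thus within $2\delta$ of $\mathcal L$. It satisfies (3), because the policy respects capacities. By (6),
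$$\mathbb E\,\Big|\mathcal C_{v_1}\cap\bigcup_jA^t_{v_j}\Big|\le n\pi\beta'=mh\beta'.$$
The request of round $t$ uses fresh randomness. By (2), its hit probability is at most $\beta'+(mh)^{-1/2}$. For large $m$, this is at most $\frac12+\frac2{\sqrt h}-\frac1{\sqrt m}$.

Summing over $t$ proves the second inequality of the theorem. The regret bound then holds in expectation over request sequences, and hence for some sequence. □

## D GUARANTEES OF THE SELECTOR

Fix a request sequence. For a request with path $v_{j_0},\dots,v_h$, let $P_k$ be the probability that one of $v_{j_0},\dots,v_k$ holds the requested item.

**Lemma D.1.** *Suppose that the rewards at each cache are independent of its own clocks. Suppose also that, for every request and all $j_0\le j^*\le k\le h$,*
$$P_k-\mathbb E\sum_{j=j_0}^kx_jy_j\ \ge\ \max\{0,\ \alpha-\mathbb Ey_{j^*}\}. \tag{7}$$
*Then the policy attains $\alpha$.*

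Proof. Consider one cache of capacity $c$. Let $\Theta_i$ be the $c$-th smallest of the values $W_iE_{i'}/W_{i'}$ over $i'\ne i$. Set $\Theta_i=0$ if $c=0$, and $\Theta_i=\infty$ if $c=|\mathcal C|$. Almost surely, item $i$ is selected exactly when $E_i<\Theta_i$. Thus $x_i=\mathbb E[1-e^{-\Theta_i}]$, with the expectation over fresh clocks.

An update multiplies $\Theta_i$ by at most $e^{\eta\ell_i^t}$, where $\eta\ell^t_i\le\lambda\le1$. By concavity of $1-e^{-\Theta}$,
$$x_i^{t+1}\le e^{\eta\ell_i^t}x_i^t\le(1+2\lambda)x^t_i.$$
An insertion of $i$ requires $\Theta_i\le E_i<e^{\eta\ell^t_i}\Theta_i$. Given the rewards, its probability is at most $(e^{\eta\ell_i^t}-1)x_i^t\le2\eta\ell_i^tx_i^t$.

Let $\Psi^t=\mathbb E\max_{|B|=c}\sum_{i\in B}\ln(W^t_i/E_i)$, again over fresh clocks. Evaluating the new maximizer at the old weights gives
$$\Psi^{t+1}-\Psi^t\le\eta\langle\ell^t,x^{t+1}\rangle.$$
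Write $\chi=-\mathbb E\ln E_i$. The minimum of the clocks is distributed as $E_i/|\mathcal C|$, so $\Psi^1\le c(\ln|\mathcal C|+\chi)$. For the indicator $x^*$ of any set of at most $c$ items, $\Psi^{T+1}\ge\eta\sum_t\langle\ell^t,x^*\rangle+c\chi$. Hence
$$\sum_t\langle\ell^t,x^*-x^t\rangle\le2\lambda\sum_t\langle\ell^t,x^t\rangle+\frac{c\ln|\mathcal C|}\eta. \tag{8}$$

Now let $x_v^*$ be the indicators of an optimal static allocation. In (7), take $j^*$ to be a level in $\{j_0,\dots,k\}$ where that allocation stores the item. If there is none, use the lower bound 0. Multiplying by $w_{v_k}$ and summing over $k$ and over all requests yields
$$R_T\le\mathbb E\sum_{v,t}\langle\ell_v^t,x_v^*-x_v^t\rangle.$$
Using the lower bound 0 throughout yields $\mathbb E\sum_{v,t}\langle\ell^t_v,x^t_v\rangle\le\bar R\bar LT$. By (8),
$$R_T\le2\lambda\bar R\bar LT+\frac{N\ln|\mathcal C|}{\eta}=3\bar R\bar L\sqrt{NT\ln|\mathcal C|}.$$
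The expected number of insertions is at most $2\eta\bar R\bar LT=2\sqrt{NT\ln|\mathcal C|}$. □

## E PROOF OF THEOREM 5.1

Proof. The policy is neutral by construction. The rewards and weights at a cache depend only on the request sequence and on clocks strictly below it. It remains to verify (7).

Put $\varphi_j(x)=x(1-\psi_j(x))\ge0$. For $x\in[0,1]$,
$$\varphi_j(x)+\psi_j(x)\ge a_j,\qquad\varphi_j(x)+(1-x)a_{j+1}\ge a_j\quad(j<h). \tag{9}$$
The first left side equals $\max\{a_j,x\}$. The second inequality is immediate when $x\ge a_j$. When $x<a_j$, its left side is
$$\frac{1-a_j}{1-x}+(1-x)a_{j+1}-(1-a_j)\ \ge\ 2\sqrt{(1-a_j)a_{j+1}}-(1-a_j)=a_j,$$
since $(1-a_j)a_{j+1}=1/4$.

Let $Q_j$ indicate that the request reaches $v_j$, so that $y_j=Q_j\psi_j(x_j)$. The clocks of $v_j$ are independent of its weights and $Q_j$ jointly. The request is therefore served at $v_j$ with probability $\mathbb E[Q_jx_j]$, and $\mathbb EQ_{j+1}=\mathbb E[Q_j(1-x_j)]$.

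The left side of (7) is thus $\sum_{j\le k}\mathbb E[Q_j\varphi_j(x_j)]$, a sum of nonnegative terms. By (9),
$$\mathbb E[Q_j\varphi_j(x_j)]\ge a_j\mathbb EQ_j-a_{j+1}\mathbb EQ_{j+1}\quad(j<j^*),$$
$$\mathbb E[Q_{j^*}\varphi_{j^*}(x_{j^*})]\ge a_{j^*}\mathbb EQ_{j^*}-\mathbb Ey_{j^*}.$$
These bounds telescope to $a_{j_0}-\mathbb Ey_{j^*}$. Since $a_{j_0}\ge a_1=\frac{h+1}{2h}$, Lemma D.1 applies. □

## F PROOF OF THEOREM 5.2

The rewards of this policy are deterministic functions of the requests in the subtree of each cache. The policy is therefore feed-forward, and its weights are independent of all clocks.

We use three facts about negative association [10]:

- The indicators of a uniformly random subset of fixed size are negatively associated.
- A union of independent negatively associated families is negatively associated.
- For nonnegative nondecreasing functions of disjoint parts of such a family, the expectation of the product is at most the product of the expectations.

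**Lemma F.1.** *For every request and every level $k$ on its path, with $S=S_k$,*
$$1-P_k\le\exp\Big(-S-\frac{\min\{S,1\}^2}{8s}\Big).$$

Proof. Let $i$ be the requested item. Let $p_j$ be the probability that $v_j$ holds $i$ given $j\notin F_i$, and let $p_j+d_j$ be this probability given $j\in F_i$. Then $d_j\in[0,1]$ and $x_j=p_j+d_j/s$. For the indices of $[s^2]$ outside $\{j_0,\dots,k\}$, set $x_j=p_j=d_j=0$. Put
$$U=\sum_j(x_j-p_j)=\frac1s\sum_jd_j,\qquad G=s\sum_jp_j^2.$$

*Step 1: the miss probability.* Given all the sets $F_{i'}$, the caches miss independently. The conditional miss probability at level $j$ is nondecreasing in the indicators $\mathbb 1(j\in F_{i'})$ for $i'\ne i$, because a smaller rival clock can only displace $i$. Different levels use disjoint sets of indicators. Negative association gives
$$\Pr(\text{all miss}\mid F_i)\le\prod_j\big(1-p_j-d_j\mathbb 1(j\in F_i)\big)\le\prod_j(1-p_j)\prod_{j\in F_i}(1-d_j).$$
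By Maclaurin's inequality, the last product has expectation at most $(1-U/s)^s$. Using $1-y\le e^{-y-y^2/2}$ on $[0,1]$, we obtain
$$1-P_k\le\exp\Big(-S-\frac{G+U^2}{2s}\Big). \tag{10}$$

*Step 2: $p_j\le sx_j^2$.* Let $\Theta$ be the threshold of item $i$ at $v_j$, as defined in Appendix D. We claim that
$$\Pr(\Theta>t+t')\le\Pr(\Theta>t)\Pr(\Theta>t')\qquad\text{for }t,t'\ge0. \tag{11}$$
This is trivial if $\Theta$ is identically $0$ or $\infty$. Otherwise, $\Theta$ is the time at which $c$ of several independent exponential clocks have rung. Suppose that $r<c$ have rung by time $t$, and replace those by fresh copies. By memorylessness, the resulting system is a fresh copy of the original. When $c$ of its clocks have rung, at least $c-r$ of them are original clocks. Hence $\Theta-t$ is at most a fresh copy of $\Theta$, which proves (11).

Let $E\sim\mathrm{Exp}(1)$ be independent of $\Theta$. By memorylessness and (11),
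$$p_j=\Pr(\Theta>\theta+E)\le\Pr(\Theta>\theta)\,x_j.$$
Also, $x_j\ge\Pr(E\le\theta)\Pr(\Theta>\theta)=\Pr(\Theta>\theta)/s$. Together these give $p_j\le sx_j^2$.

*Step 3: bounding $G+U^2$.* We have $p_j-sp_j^2\le x_j/2$ for every $j$. For $x_j\le1/(2s)$, this follows from Step 2. For larger $x_j$, it follows from $p_j-sp_j^2\le1/(4s)$. Summing over $j$ gives $G+U\ge S/2$.

Let $y=\min\{S,1\}/2$. If $U\ge y$, then $G+U^2\ge y^2$. Otherwise $G+U^2\ge y-U+U^2\ge y^2$, since $u-u^2$ is increasing on $[0,1/2]$. Substituting in (10) proves the lemma. □

We can now prove Theorem 5.2.

Proof. Write $z=e^{-S}$. We have $\min\{S,1\}\ge1-z$, and $e^{-y}\le1-\frac89y$ on $[0,\frac18]$. Lemma F.1 therefore gives
$$P_k\ge\Phi(S_k),\qquad\text{where }\Phi(S)=1-z+\frac{z(1-z)^2}{9s}.$$
Direct differentiation in $S$ shows that $\Phi'=g-g'$. Since $\Phi(0)=0$,
$$\Phi(S)-\int_0^Sg=g(0)-g(S).$$
On $z\in[0,1]$, we have $\frac{dg}{dz}\ge\frac12-\frac1{18s}>0$. As a function of $S$, $g$ thus decreases from $g(0)=\frac12+\frac1{108s}$ to $0$. In particular, $\sum_{j\le k}x_jg(S_j)\le\int_0^{S_k}g$. For every $j^*\le k$,
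$$P_k-\sum_{j\le k}x_jy_j\ \ge\ g(0)-g(S_k)\ \ge\ \max\{0,\ g(0)-y_{j^*}\}.$$
This is (7) with $\alpha=g(0)$, and Lemma D.1 completes the proof. □
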